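# How Much Monotonicity Does Mediation Need? Structural Zeros and the Identification of All Causal Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** When binary mediators are monotonic, so that each can occur only after the previous one, sequential ignorability identifies the effect along every causal path, even with observed intermediate confounders (Opacic, 2025). Monotonicity, however, permits only $K+2$ histories of a treatment and $K$ mediators, and it eliminates all but $K+1$ of the $2^K$ paths. In this paper, I determine how far this result extends for binary treatments and mediators. I allow any set of feasible histories that does not depend on covariates, and assume only consistency, sequential ignorability and positivity on that set. The average treatment effect has an identified decomposition into all $2^K$ natural path-specific effects if and only if, at every stage, the feasible histories form a tree when those differing in one coordinate are joined. Otherwise, no ordering of the paths and no average over orderings gives one. The criterion allows at most $F_{K+3}$ feasible histories, a Fibonacci number. An explicit relaxation of monotonicity attains this bound, with all $2^K$ effects identified and linearly independent. Among prerequisite rules, under which completing a transition never closes a later option, only monotonicity identifies every path.

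*Keywords:* causal inference, mediation, sequential ignorability, structural zeros

## 1 Introduction

A treatment followed by $K$ ordered mediators can affect an outcome along $2^K$ causal paths, and the data usually cannot separate them. A mediator that both affects the outcome and feeds a later mediator is a "recanting witness," and it defeats identification even in a structural equation model with independent errors (Avin et al., 2005; Daniel et al., 2015; Shpitser and Tchetgen Tchetgen, 2016). Researchers who want individual paths have mostly responded in two ways. Some replace natural effects with randomized analogues (Díaz, 2024), while others keep the natural effects and bound them (Levis and Bonvini, 2026).

Opacic (2025) takes a different route, building on Heckman et al. (2018) and on the single-mediator analysis of Zhou (2022). Educational careers contain *structural zeros*: one cannot finish college without entering it. If every transition requires the previous one, all causal paths are identified under sequential ignorability, with no cross-world independence assumption. Yet this condition excludes alternative tracks, and it forces most path-specific effects to vanish. It is natural to ask whether a weaker restriction would suffice, and whether identification has to come from eliminating paths.

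In this article, I answer both questions for a binary treatment and binary mediators. I keep sequential ignorability with observed intermediate confounders, and I replace monotonicity with an arbitrary set of feasible histories, common to all covariate values.

The article makes three contributions. First, I show that all paths can be identified exactly when the feasible histories form a tree at every stage (Theorem 2.1). The negative half of this result covers every ordering of the paths and every weighted average of orderings. The positive half comes with an explicit formula for each effect (Theorem 2.2).

Second, I find the largest possible improvement on monotonicity (Theorem 3.1). The number of feasible histories can rise from $K+2$ to the Fibonacci number $F_{K+3}$, and no further. The number of identified paths that carry an effect can rise from $K+1$ to $2^K$. A single example attains both limits.

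Finally, I show that no such improvement is available from prerequisites alone (Theorem 3.2). If completing a transition never closes a later option, then monotonicity is necessary for identifying every path. Moreover, no sequential decomposition into identified bundles of paths then has more than $K+1$ nonzero terms.

Other work identifies natural effects under intermediate confounding by restricting the confounder's potential values, while retaining cross-world independence (Robins and Richardson, 2010; Tchetgen Tchetgen and VanderWeele, 2014). Nabi and Benkeser (2026) obtain single-world representations from a baseline marker of the potential mediator. Tikka et al. (2019) and Chen and Darwiche (2025) use context-specific restrictions to identify interventional distributions. To my knowledge, the supports that identify all path-specific effects have not previously been characterized.

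Section 2 begins with two mediators and then gives the general criterion. Section 3 derives the sharp limits, Section 4 gives an illustration, and Section 5 concludes. Proofs appear in the Supplemental Materials.

## 2 Path-Specific Effects under Structural Zeros

### 2.1 Two Intermediate Transitions

Let $A$ indicate high school graduation, let $M_1$ and $M_2$ be later transitions, and let $Y$ denote earnings. Write a history $(A,M_1,M_2)$ as a string. Under monotonicity, the feasible histories are $\{000,100,110,111\}$.

Suppose instead that $M_1$ indicates first entering college right after graduation, and $M_2$ indicates first entering later. The mediators are mutually exclusive, and the feasible histories are $\{000,100,110,101\}$. Let $U=M_1(1)$ and $V=M_2(1,0)$. Switch the treatment on along the direct path, then along the path through $M_2$, then through both mediators, and last through $M_1$. The nested counterfactual outcome passes through

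$$Y(0,0,0),\quad Y(1,0,0),\quad Y(1,0,V),\quad Y(1,0,(1-U)V),\quad Y(1,U,(1-U)V).$$

With $G_1=Y(110)-Y(100)$ and $G_2=Y(101)-Y(100)$, the average treatment effect (ATE) is therefore

$$\text{ATE}=\underbrace{\mathbb E[Y(100)-Y(000)]}_{A\to Y}+\underbrace{\mathbb E[VG_2]}_{A\to M_2\to Y}+\underbrace{\mathbb E[-UVG_2]}_{A\to M_1\to M_2\to Y}+\underbrace{\mathbb E[UG_1]}_{A\to M_1\to Y}.$$

All four paths can carry an effect, and $M_1$ is a recanting witness. Nevertheless, each potential outcome is multiplied only by decisions that arise along its own history. As shown below, this makes every term identified.

If both $111$ and $101$ are feasible, then $100,110,111,101$ form a cycle. Theorem 2.1 shows that this one additional history rules out an identified decomposition into four paths.

### 2.2 Generalization to $K$ Transitions and Arbitrary Supports

Let $M_0\equiv A$, let $M_0,\dots,M_K$ be binary, and put $\overline M_k=(M_0,\dots,M_k)$. For a history $h$, write $h_{<k}=(h_0,\dots,h_{k-1})$.

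A *support* is a set $S\subseteq\{0,1\}^{K+1}$ of feasible histories in which both treatment values occur. Let $S_k$ be its projection on coordinates $0,\dots,k$. For $g\in S_{k-1}$, the set of feasible continuations is

$$C(g)\triangleq\{m:(g,m)\in S_k\}.$$

I call $g$ *free* if it has two continuations and *forced* if it has one.

Let $X$ denote baseline covariates and $Z_k$ the confounders observed between $M_{k-1}$ and $M_k$. The potential values $M_k(g)$ and $Y(h)$ let these confounders respond naturally, and outcomes are integrable.

**Assumption 1.** *Structural zeros: $M_k(g)\in C(g)$ for all $1\le k\le K$ and $g\in S_{k-1}$.*

Thus a feasible history always continues feasibly. Nothing is assumed about potential values at infeasible histories. The decompositions I construct never use them, so they may also be regarded as undefined.

A *path* is a subset $P\subseteq\{1,\dots,K\}$, listing the mediators visited between $A$ and $Y$. Let $\mathcal P_k$ be the collection of subsets of $\{1,\dots,k\}$. For $\Pi\subseteq\mathcal P_k$, put

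$$\Pi'=\{P\in\Pi:k\notin P\},\qquad \Pi''=\{P\setminus\{k\}:P\in\Pi,\ k\in P\}.$$

The history that results when treatment is switched on along exactly the paths in $\Pi$ is given by the usual recursive substitution:

$$H_0(\Pi)=\mathbb I(\emptyset\in\Pi),\qquad H_k(\Pi)=\Big(H_{k-1}(\Pi'),\ M_k\big(H_{k-1}(\Pi'')\big)\Big).\tag{1}$$

For $\Pi\subseteq\mathcal P_K$, write $Y_\Pi=Y(H_K(\Pi))$.

Given an ordering $\sigma$ of the $2^K$ paths, let $\Pi_{\sigma P}$ be the set of paths preceding $P$. A *finest decomposition* has components

$$\rho_P=\sum_\sigma w_\sigma\,\mathbb E\big[Y_{\Pi_{\sigma P}\cup\{P\}}-Y_{\Pi_{\sigma P}}\big],\tag{2}$$

where the $w_\sigma$ are fixed real weights summing to one. By telescoping, $\sum_P\rho_P=\text{ATE}$. Single orderings give the decompositions of Daniel et al. (2015), and equal weights give the Shapley average.

### 2.3 Identification

Let $L_k=(X,Z_1,\dots,Z_k,\overline M_{k-1})$ be the observed past of $M_k$, with $L_0=X$. I add three assumptions.

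**Assumption 2.** *Consistency: $M_k=M_k(\overline M_{k-1})$ for $k\geq1$, and $Y=Y(\overline M_K)$.*

**Assumption 3.** *Sequential ignorability: for all $h\in S$ and $0\le k\le K$, on the event $\overline M_{k-1}=h_{<k}$,*
$$\big(\{M_j(h_{<j})\}_{j>k},\,Y(h)\big)\perp\!\!\!\perp M_k\mid L_k.$$

**Assumption 4.** *Positivity: for all $h\in S$ and $0\le k\le K$, $\Pr[M_k=h_k\mid L_k]$ is bounded away from zero on the same event.*

Assumption 3 concerns one history at a time, as in Robins (1986). It is a joint version of the stage-by-stage condition in Opacic (2025), and my counterexamples satisfy both versions. A quantity is *identified* if it takes the same value in any two models that satisfy Assumptions 1–4 and have the same observed-data distribution.

View $S_k$ as a graph in which two histories are adjacent when they differ in exactly one coordinate. I call $S$ **tree-structured** if each of $S_0,\dots,S_K$ is a tree.

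**Theorem 2.1.** *Under Assumptions 1–4, there is a finest decomposition with all components identified if and only if $S$ is tree-structured. In that case a single ordering suffices.*

*If $S$ is not tree-structured, every finest decomposition has a component that differs between two observationally equivalent structural equation models with independent errors, a binary outcome and at most one binary intermediate confounder. For a single ordering, the difference can be made to exceed $1/2-\delta$, for any $\delta>0$.*

The criterion has a local form: any two adjacent histories in $S_{k-1}$ must share exactly one continuation (Lemma A.2). Informally, if they share none, a path effect requires an impossible history. If they share two, it requires the same decision to be made in two different worlds.

On a tree-structured support, the effects can be read off by a tracing rule. The rule gives each *active* path a directed edge and an indicator $D_P$. At stage $0$, the empty path is active, with edge $0\to1$ and $D_\emptyset=1$. Suppose $P\in\mathcal P_{k-1}$ is active with edge $g\to h$, and let $c$ be the shared continuation of $g$ and $h$. At stage $k$:

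1. The path $P$ keeps its indicator and takes the edge $(g,c)\to(h,c)$.
2. If $h$ is free, $P\cup\{k\}$ is active, with edge $(h,c)\to(h,1-c)$ and indicator $D_P\,\mathbb I(M_k(h)\ne c)$.
3. If $g$ is free, $P\cup\{k\}$ is active, with edge $(g,1-c)\to(g,c)$ and indicator $D_P\,\mathbb I(M_k(g)\ne c)$.

All other paths are inactive. Let $g_P\to h_P$ denote the edge of $P$ at stage $K$.

To say which orderings produce these effects, call every $\Pi\subseteq\mathcal P_0$ *single-world*. For $k\ge1$, call $\Pi\subseteq\mathcal P_k$ single-world if $\Pi'$ and $\Pi''$ are single-world and, for all potential mediator values allowed by Assumption 1, one of the following holds:

- $H_{k-1}(\Pi'')=H_{k-1}(\Pi')$; or
- $H_{k-1}(\Pi'')$ is forced, and its continuation belongs to $C(H_{k-1}(\Pi'))$.

In words, each mediator is either decided at the history actually being followed or set to a feasible constant. By induction, $H_k(\Pi)$ is then always feasible. An ordering is single-world if all of its initial segments are.

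**Theorem 2.2.** *Let $S$ be tree-structured, and let Assumptions 1–4 hold.*

*(a) A single-world ordering exists.*

*(b) In every single-world ordering, an inactive path has zero effect for each individual, while an active path $P$ has individual effect $D_P[Y(h_P)-Y(g_P)]$. Hence*
$$\rho_P=\mathbb E\big[D_P\{Y(h_P)-Y(g_P)\}\big].\tag{3}$$

*(c) The effects of the active paths are identified, and they are linearly independent as functionals of the model.*

Each individual effect is a product with one factor per arrow, a nonparametric counterpart of Wright's (1934) path-tracing rule. The two terms in (3) are identified by the weighting formula

$$\mathbb E\Big[Y(h)\prod_{k=1}^K f_k\big(M_k(h_{<k})\big)\Big]=\mathbb E\Big[\mathbb I(\overline M_K=h)\,Y\prod_{k=0}^K\frac{\mathbb E[f_k(M_k)\mid L_k]}{\Pr[M_k=h_k\mid L_k]}\Big],\tag{4}$$

which holds for $h\in S$ and any functions $f_k$, with $f_0\equiv1$. Equation (4) is a form of the known extended g-formula (Richardson and Robins, 2013; Young et al., 2014).

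### 2.4 A Comparison with the Monotonic Decomposition

The *monotone support* consists of the $K+2$ histories in which no one follows a zero. Each $S_k$ is a path graph, so Theorem 2.2 applies. Let $U_k=M_k(1,\dots,1)$, and let $Y_k$ be the potential outcome from stopping after transition $k$. Besides the direct path, the active paths are $\{1,\dots,k\}$, with

$$\rho_{\{1,\dots,k\}}=\mathbb E\big[U_1\cdots U_k\,(Y_k-Y_{k-1})\big].$$

These are the means of the summands in the individual continuation value of Heckman et al. (2018).

They can differ from the continuation effects $\theta_k$ of Opacic (2025), which use products of marginal transition probabilities. For $K=2$, that paper's definitions give $\theta_2=\mathbb E[U_1]\,\mathbb E[U_2(Y_2-Y_1)]$, so that

$$\theta_1-\rho_{\{1\}}=\rho_{\{1,2\}}-\theta_2=\operatorname{cov}\big[U_1,\,U_2(Y_2-Y_1)\big].$$

For example, let $X$ be a fair coin and $\Pr[U_1=1\mid X]=0.1+0.8X$. Let $A$ and $U_2$ be further independent fair coins, and let $Y(a,m_1,m_2)=(3X-2)m_2$. Then

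$$(\rho_{\{1\}},\rho_{\{1,2\}})=(0,\ 0.175),\qquad(\theta_1,\theta_2)=(0.3,\ -0.125).$$

Here $\theta_1\neq0$ although the arrow $M_1\to Y$ is absent, a discrepancy like the one Miles (2023) finds for randomized indirect effects. The direct effect and the total indirect effect agree under the two definitions, so the main empirical finding of Opacic (2025) is unaffected.

## 3 How Far Monotonicity Can Be Relaxed

I now turn to the extremal consequences of the criterion. Let $F_1=F_2=1$ and $F_n=F_{n-1}+F_{n-2}$. Define the *parity support* by the following rule: a history is free if it contains an even number of zeros, and otherwise its continuation is $0$. Monotonicity opens a transition only to those who have missed none. The parity support opens it to those who have missed an even number.

**Theorem 3.1.** *Let Assumptions 1–4 hold.*

*(a) If some finest decomposition has all components identified, then $|S|\le F_{K+3}$.*

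*(b) The parity support contains the monotone support, is tree-structured, has exactly $F_{K+3}$ histories, and makes all $2^K$ paths active.*

*(c) A tree-structured support makes all $2^K$ paths active if and only if, for each $k$, the free histories in $S_{k-1}$ are exactly those with an even number of ones, or exactly those with an odd number.*

Part (a) is a lower bound on the number of structural zeros. All but a fraction $O(0.81^K)$ of the $2^{K+1}$ histories must be ruled out. With ten mediators, monotonicity allows 12 histories and 11 active paths. The parity support allows 233 histories and 1,024 active paths, and no support with 234 histories identifies every path.

Part (c) also covers a familiar case. Suppose that the mediators all require $A=1$ and are mutually exclusive, as when $M_k$ indicates first enrolling in college in year $k$. The only free history at each stage is $10\cdots0$. Let $V_k=M_k(10\cdots0)$, and let $G_k$ be the individual gain from option $k$ over taking no option. For every nonempty path $P$, the tracing rule gives

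$$\rho_P=(-1)^{|P|-1}\,\mathbb E\Big[G_{\max P}\prod_{k\in P}V_k\Big].$$

The path-specific effects are thus the terms of an inclusion–exclusion expansion.

In both examples, completing a transition can close a later option. The next result shows that this feature is essential. Call $S$ a *prerequisite support* if:

- every forced continuation is $0$;
- each of $S_0,\dots,S_{K-1}$ contains a free history; and
- whenever $g\le\tilde g$ coordinatewise in $S_{k-1}$ and $g$ is free, $\tilde g$ is also free.

This class includes all admission rules built from "and" and "or" of earlier completed transitions.

**Theorem 3.2.** *Let $S$ be a prerequisite support, and let Assumptions 1–4 hold.*

*(a) There is a finest decomposition with all components identified if and only if $S$ is the monotone support.*

*(b) Let $\emptyset=\Pi_0\subset\dots\subset\Pi_J=\mathcal P_K$, and suppose every contrast $\mathbb E[Y_{\Pi_j}-Y_{\Pi_{j-1}}]$ is identified. Then at most $K+1$ of these contrasts are not identically zero.*

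Among prerequisite rules, therefore, neither the monotonicity condition of Opacic (2025) nor its count of $K+1$ components can be improved.

## 4 An Illustration

Consider a stylized system with two routes to a BA. Graduates first decide whether to start at a two-year college ($M_1$). Those who decline then decide whether to start at a four-year college ($M_2$). Either route can lead to a BA ($M_3$). The support

$$\{0000,\ 1000,\ 1100,\ 1010,\ 1101,\ 1011\}$$

is tree-structured but not monotone. Table 1 gives the decomposition, with $U=M_1(1)$, $V=M_2(10)$, $W=M_3(110)$ and $W^*=M_3(101)$.

**Table 1: Path-Specific Effects with Two Routes to a BA.**

| Path | Individual effect |
|---|---|
| $A\to Y$ | $Y(1000)-Y(0000)$ |
| $A\to M_1\to Y$ | $U[Y(1100)-Y(1000)]$ |
| $A\to M_2\to Y$ | $V[Y(1010)-Y(1000)]$ |
| $A\to M_3\to Y$ | $0$ |
| $A\to M_1\to M_2\to Y$ | $-UV[Y(1010)-Y(1000)]$ |
| $A\to M_1\to M_3\to Y$ | $UW[Y(1101)-Y(1100)]$ |
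| $A\to M_2\to M_3\to Y$ | $VW^*[Y(1011)-Y(1010)]$ |
| $A\to M_1\to M_2\to M_3\to Y$ | $-UVW^*[Y(1011)-Y(1010)]$ |

The two rows with a minus sign record the returns forgone by students whom two-year colleges divert from four-year colleges (cf. Rouse, 1995; Mountjoy, 2022). Both pass through a recanting witness, and their means are identified by (4).

## 5 Conclusion

For a binary treatment and binary mediators under sequential ignorability, structural zeros identify all natural path-specific effects exactly when the feasible histories form a tree at each stage. Monotonicity is the only prerequisite rule with this property. Once transitions can exclude one another, the number of feasible histories can grow at the Fibonacci rate and every path can carry an identified effect.

Several questions remain open. The criterion does not cover multivalued mediators, supports that depend on covariates, or models with further restrictions such as missing arrows. Uniqueness has been established only among single-world orderings. Finally, (4) suggests weighting estimators, but I have not studied their precision, which may be poor for paths through rare histories.

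## References

Avin, C., Shpitser, I., and Pearl, J. (2005). Identifiability of path-specific effects. *Proceedings of IJCAI*, 357–363.

Chen, Y., and Darwiche, A. (2025). On the granularity of causal effect identifiability. arXiv:2510.16703.

Daniel, R. M., De Stavola, B. L., Cousens, S. N., and Vansteelandt, S. (2015). Causal mediation analysis with multiple mediators. *Biometrics*, 71, 1–14.

Díaz, I. (2024). Non-agency interventions for causal mediation in the presence of intermediate confounding. *Journal of the Royal Statistical Society B*, 86, 435–460.

Heckman, J. J., Humphries, J. E., and Veramendi, G. (2018). Returns to education: The causal effects of education on earnings, health, and smoking. *Journal of Political Economy*, 126, S197–S246.

Levis, A. W., and Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.

Miles, C. H. (2023). On the causal interpretation of randomised interventional indirect effects. *Journal of the Royal Statistical Society B*, 85, 1154–1172.

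Mountjoy, J. (2022). Community colleges and upward mobility. *American Economic Review*, 112, 2580–2630.

Nabi, R., and Benkeser, D. (2026). Formulating cross-world mediation estimands through single-world mixtures. arXiv:2609.27075.

Opacic, A. (2025). Where do the returns to schooling come from? Educational transitions and labor market payoffs. arXiv:2508.13366.

Richardson, T. S., and Robins, J. M. (2013). Single world intervention graphs (SWIGs). Working Paper 128, Center for Statistics and the Social Sciences, University of Washington.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7, 1393–1512.

Robins, J. M., and Richardson, T. S. (2010). Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*. Oxford University Press.

Rouse, C. E. (1995). Democratization or diversion? The effect of community colleges on educational attainment. *Journal of Business & Economic Statistics*, 13, 217–224.

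Shpitser, I., and Tchetgen Tchetgen, E. (2016). Causal inference with a graphical hierarchy of interventions. *Annals of Statistics*, 44, 2433–2466.

Tchetgen Tchetgen, E. J., and VanderWeele, T. J. (2014). Identification of natural direct effects when a confounder of the mediator is directly affected by exposure. *Epidemiology*, 25, 282–291.

Tikka, S., Hyttinen, A., and Karvanen, J. (2019). Identifying causal effects via context-specific independence relations. *Advances in Neural Information Processing Systems*, 32.

Wright, S. (1934). The method of path coefficients. *Annals of Mathematical Statistics*, 5, 161–215.

Young, J. G., Hernán, M. A., and Robins, J. M. (2014). Identification, estimation and approximation of risk under interventions that depend on the natural value of treatment using observational data. *Epidemiologic Methods*, 3, 1–19.

Zhou, X. (2022). Attendance, completion, and heterogeneous returns to college: A causal mediation approach. *Sociological Methods & Research*.

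# Supplemental Materials

## A Proofs and technical details

### A.1 Two preliminary lemmas

A *response type* is a table $r$ of binary values $r_k(g)$, for $1\le k\le K$ and $g\in\{0,1\}^k$, that takes the required value at every forced history. Its other entries, at free or infeasible histories, are *open* and may be chosen arbitrarily. Let $R$ be an individual's type, so that $R_k(g)=M_k(g)$. I write $H_k(\Pi;r)$ when the type matters.

The first lemma expresses the familiar distinction between single-world and cross-world quantities in the linear form needed here. Its counterexample uses the device, found in Avin et al. (2005) and Robins and Richardson (2010), of changing how a confounder's potential values are coupled.

**Lemma A.1.** *Let $\psi=\mathbb E\big[\sum_{h\in\{0,1\}^{K+1}}a(R,h)Y(h)\big]$, with real coefficients $a(r,h)$. Then $\psi$ is identified if and only if*

*(i) $a(\cdot,h)\equiv0$ for every $h\notin S$; and*

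*(ii) for every $h\in S$, $a(r,h)$ depends on $r$ only through $r_1(h_{<1}),\dots,r_K(h_{<K})$.*

*If either condition fails, $\psi$ differs between two models of the kind described in Theorem 2.1. If $a$ is also integer-valued, the difference can be made to exceed $1/2-\delta$.*

*Proof.* I first verify (4). Put $\bar f_k=\mathbb E[f_k(M_k)\mid L_k]$ and $p_k=\Pr[M_k=h_k\mid L_k]$, and define

$$W_k=\mathbb I(\overline M_{k-1}=h_{<k})\prod_{j<k}\frac{\bar f_j}{p_j},\qquad T_k=Y(h)\prod_{j>k}f_j\big(M_j(h_{<j})\big),$$

with $W_0=1$. For $k\le K$, $W_k$ is a bounded function of $L_k$. Assumption 3 gives

$$\mathbb E[W_kf_k(M_k)T_k]=\mathbb E\big[W_k\bar f_k\,\mathbb E(T_k\mid L_k)\big]=\mathbb E[W_{k+1}T_k].$$

By consistency, $W_{k+1}T_k$ equals $W_{k+1}f_{k+1}(M_{k+1})T_{k+1}$ if $k<K$, and $W_{K+1}Y$ if $k=K$. Chaining these equalities proves (4). Under (i) and (ii), $\psi$ is a linear combination of the left sides of (4), so it is identified.

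For the converse, define a *perturbation* of a type $r$ as follows. There are no baseline covariates, and $A$ is a fair coin. The type $R$ is obtained by flipping each open entry of $r$ independently with probability $\epsilon\in(0,1/2)$. In each case below I construct two models, indexed by $s\in\{0,1\}$.

Suppose (i) fails, so that $a(r,h)\ne0$ for some $r$ and some $h\notin S$. Perturb $r$, set $Y(h)=s$, and set all other potential outcomes to zero. The observed distribution does not depend on $s$, while $\psi\to s\,a(r,h)$ as $\epsilon\to0$.

Suppose (ii) fails at $h\in S$. Changing one entry at a time, we find types $r^0,r^1$ with $a(r^0,h)\ne a(r^1,h)$ that differ in a single open entry $(j,g)$, where $g\ne h_{<j}$. Label them so that $r^b_j(g)=b$. Perturb $r^0$, let $\xi$ be the flip indicator of this entry, and let $B$ be an independent fair coin. With $\oplus$ denoting addition modulo two, introduce a confounder and redefine this entry by

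$$Z_j(v)=B\oplus s\,\mathbb I(v=h_{<j}),\qquad M_j(g)=Z_j(g)\oplus\xi,\qquad Y(h)=Z_j(h_{<j}).$$

All other potential outcomes are zero. For either $s$, the observed $Z_j$ is a fair coin independent of $A$ and the flips. The other observed variables are the same functions of $A$, the flips and $Z_j$ in both models. Thus the observed distributions agree, while $\psi\to\frac12a(r^{1-s},h)$ as $\epsilon\to0$.

All these models have independent errors and satisfy Assumptions 1, 2 and 4. Given $L_k$, the variable $M_k$ depends only on its own error. That error is independent of $L_k$ and the later potential values jointly, which gives Assumption 3. If $a$ is integer-valued, the limiting difference is at least $1/2$ in both cases. ∎

**Lemma A.2.** *Suppose $S_{k-1}$ is a tree. Then $S_k$ is connected if and only if $|C(g)\cap C(h)|\ge1$ on every edge $\{g,h\}$ of $S_{k-1}$. It is a tree if and only if equality holds on every edge.*

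*Proof.* In $S_k$, contract the edge between $(g,0)$ and $(g,1)$ for every free $g$. This preserves connectedness and the number of edges minus the number of vertices. The result is $S_{k-1}$ with each edge $\{g,h\}$ repeated $|C(g)\cap C(h)|$ times. Removing an edge from a tree disconnects it, and doubling an edge creates a cycle. ∎

### A.2 The tracing rule (Theorem 2.2)

By Lemma A.2, each edge of $S_{k-1}$ has exactly one shared continuation, and hence at most one free end.

*Part (b).* I prove the following statement by induction on $k$. In any single-world ordering of $\mathcal P_k$, adding $P$ moves $H_k$ from the tail to the head of the stage-$k$ edge of $P$ if $P$ is active and $D_P=1$. Otherwise it leaves $H_k$ unchanged. This is immediate for $k=0$.

As $\Pi$ runs through a single-world ordering of $\mathcal P_k$, each of $\Pi'$ and $\Pi''$ runs through a single-world ordering of $\mathcal P_{k-1}$. Write $H'=H_{k-1}(\Pi')$ and $H''=H_{k-1}(\Pi'')$, and fix $P\in\mathcal P_{k-1}$. If $P$ is inactive or $D_P=0$, then by induction neither $P$ nor $P\cup\{k\}$ changes $H_k$. Otherwise, let $g\to h$ be the stage-$(k-1)$ edge of $P$, with shared continuation $c$.

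Adding $P$ moves $H'$ from $g$ to $h$ and leaves the last coordinate $M_k(H'')$ unchanged. Since $H_k$ is feasible before and after, that coordinate equals $c$. This is rule 1.

Adding $P\cup\{k\}$ leaves $H'$ unchanged and moves $H''$ from $g$ to $h$. The last coordinate therefore changes from $M_k(g)$ to $M_k(h)$. There are three cases.

- If both ends are forced, both values equal $c$ and nothing changes.
- If $h$ is free, then $M_k(g)=c$, and the single-world condition after the step gives $H'=h$. This is rule 2.
- If $g$ is free, then $M_k(h)=c$, and the condition before the step gives $H'=g$. This is rule 3.

*Part (a).* The ordering of $\mathcal P_0$ is single-world. Given a single-world ordering of $\mathcal P_{k-1}$, replace each $P$ by the consecutive pair $P,\ P\cup\{k\}$. Reverse this pair if $P$ is active and the tail of its edge is free.

At every step, $\Pi'$ and $\Pi''$ are initial segments of the given ordering, so they are single-world. Between pairs they are equal. In the middle of a pair, part (b) gives $H'=H''$ unless $P$ is active and $D_P=1$. In that case, let $g\to h$ be its edge.

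- If the pair is not reversed, then $H'=h$, and $H''=g$ is forced with continuation $c\in C(h)$.
- If it is reversed, then $H'=g$, and $H''=h$ is forced with continuation $c\in C(g)$.

The new ordering is therefore single-world.

*Part (c).* By induction on the tracing rule, $D_P=\prod_{k\in P}\mathbb I(M_k(v_k)\ne c_k)$, where each $v_k$ is a prefix of both $g_P$ and $h_P$. Hence (4) identifies both terms of (3).

For linear independence, randomize $A$, let the open entries at stage $k$ be independent Bernoulli variables with mean $q_k\in(0,1)$, and let $Y(h)=y(h)$ be constant. Then $\rho_P$ equals $y(h_P)-y(g_P)$ times a product with one factor $q_k$ or $1-q_k$ for each $k\in P$.

Suppose $\sum_P\lambda_P\rho_P\equiv0$ over the active paths, and take $P$ maximal under inclusion with $\lambda_P\ne0$. The coefficient of $\prod_{k\in P}q_k$ is $\pm\lambda_P\{y(h_P)-y(g_P)\}$. This is nonzero for a suitable $y$, a contradiction. ∎

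### A.3 The tree criterion (Theorem 2.1)

Sufficiency follows from Theorem 2.2. For necessity, I treat a decomposition as a unit flow through the set of histories, and show that identification restricts the edges this flow can use.

Let $z^P$ denote the history $z$ with coordinate $\max(P\cup\{0\})$ flipped. By induction on (1), adding $P$ to a set of paths either leaves the history $z=H_k$ unchanged or moves it to $z^P$. Write $\mathbf 1_x$ for the indicator function of a history $x$.

**Lemma A.3.** *Let $b_P$, for $P\in\mathcal P_k$, be real functions on $\{0,1\}^{k+1}$ with $b_P(z^P)=-b_P(z)$ and $\sum_Pb_P=\mathbf 1_y-\mathbf 1_x$. Then $x$ and $y$ are connected by edges $\{z,z^P\}$ on which $b_P\ne0$.*

*Proof.* Let $\Gamma$ be the component of $x$ in the graph of such edges. The nonzero values of each $b_P$ on $\Gamma$ cancel in pairs. Hence $\mathbf 1_y-\mathbf 1_x$ sums to zero on $\Gamma$, so $y\in\Gamma$. ∎

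For any $x,y\in S_k$ with $x_0=0$ and $y_0=1$, there is a type with $H_k(\emptyset)=x$ and $H_k(\mathcal P_k)=y$. Indeed, set $r_j(x_{<j})=x_j$ and $r_j(y_{<j})=y_j$. These are distinct entries, and the values respect Assumption 1.

Now take a finest decomposition. The component $\rho_P$ has the form in Lemma A.1, with

$$a_P(r,h)=\sum_\sigma w_\sigma\Big[\mathbb I\big(H_K(\Pi_{\sigma P}\cup\{P\};r)=h\big)-\mathbb I\big(H_K(\Pi_{\sigma P};r)=h\big)\Big].$$

Suppose that every $a_P$ satisfies (i) and (ii). I show that $S$ is tree-structured.

*Step 1: every $S_k$ is connected.* Take $x,y\in S$ with $x_0=0$ and $y_0=1$, and choose $r$ as above. We have $a_P(r,h^P)=-a_P(r,h)$. Since the weights sum to one, telescoping gives $\sum_Pa_P(r,\cdot)=\mathbf 1_y-\mathbf 1_x$. By (i) and Lemma A.3, $x$ and $y$ are connected within $S$. Both treatment values occur, so $S$ is connected, and so are its projections.

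*Step 2: $S_{k-1}$ remains connected when all edges with two free ends are deleted.* Fix $k\geq1$ and $Q\in\mathcal P_{k-1}$, and put $P=Q\cup\{k\}$. For each ordering, let $\Pi_\sigma=\Pi_{\sigma P}\cap\mathcal P_k$. The first $k+1$ coordinates of $H_K(\Pi_{\sigma P})$ are $H_k(\Pi_\sigma)$. Adding $P$ leaves $\Pi_\sigma'$ unchanged and adds $Q$ to $\Pi_\sigma''$. For $z,v\in\{0,1\}^k$, define

$$b_{Q,z}(v)=\sum_\sigma w_\sigma\,\mathbb I\big(H_{k-1}(\Pi_\sigma')=z\big)\Big[\mathbb I\big(H_{k-1}(\Pi_\sigma''\cup\{Q\})=v\big)-\mathbb I\big(H_{k-1}(\Pi_\sigma'')=v\big)\Big].$$

This function depends on the type only through $r_1,\dots,r_{k-1}$, and it satisfies $b_{Q,z}(v^Q)=-b_{Q,z}(v)$. By (1),

$$\sum_{h:\ h_{<k}=z,\ h_k=1}a_P(r,h)=\sum_v b_{Q,z}(v)\,r_k(v).$$

By (i), the left side vanishes if $z\notin S_{k-1}$. By (i) and (ii), it otherwise depends on the table $r_k$ only through $r_k(z)$. The open entries of $r_k$ can be varied separately, so

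$$b_{Q,z}(v)=0\quad\text{whenever $v$ is free or infeasible, unless }v=z\in S_{k-1}.\tag{5}$$

Let $b_Q=\sum_zb_{Q,z}$. By (5), $b_Q$ vanishes outside $S_{k-1}$. If $v$ and $v^Q$ are both free, each $z$ differs from at least one of them. Then (5) and antisymmetry make $b_{Q,z}$ vanish at both, so $b_Q$ also vanishes at both.

Finally, telescoping gives $\sum_Qb_Q=\mathbf 1_y-\mathbf 1_x$, where $x=H_{k-1}(\emptyset)$ and $y=H_{k-1}(\mathcal P_{k-1})$. By choice of the type, these can be any untreated and treated histories in $S_{k-1}$. Lemma A.3 proves the claim.

*Step 3: induction.* The graph $S_0$ is a tree. If $S_{k-1}$ is a tree, Step 2 shows that none of its edges has two free ends. Each edge therefore has at most one shared continuation. By Step 1 and Lemma A.2, it has exactly one, and $S_k$ is a tree.

Consequently, if $S$ is not tree-structured, some $a_P$ violates (i) or (ii), and Lemma A.1 supplies the two models. For a single ordering $a_P$ is integer-valued, which gives the stated difference. ∎

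### A.4 Extremal supports (Theorem 3.1)

*Part (a).* By Theorem 2.1, $S$ is tree-structured. Let $n_k=|S_k|$, with $n_{-1}=1$ and $n_0=2$. The number of free histories in $S_{k-1}$ is $n_k-n_{k-1}$. Two of them cannot differ only in their last coordinate, since they would be adjacent and share two continuations. Hence there are at most $n_{k-2}$ of them. Thus $n_k\le n_{k-1}+n_{k-2}$, and $n_K\le F_{K+3}$.

*Part (c).* Every edge of $S_k$ is, in one direction or the other, the edge of an active path. This follows by induction. Rule 1 covers the edges whose last coordinate is constant. Rules 2 and 3 cover the others, because every free history lies on an edge of $S_{k-1}$.

Hence all paths are active if and only if, at each stage, every edge of $S_{k-1}$ has a free end. It then has exactly one. In a connected bipartite graph, the only sets that contain exactly one end of every edge are the two sides of the bipartition. Here these are the two parity classes.

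*Part (b).* In the parity support, $0$ is always a feasible continuation, and of two adjacent histories exactly one is free. By Lemma A.2 the support is tree-structured, and by part (c) all paths are active. The histories $1\cdots1$ are free, so the support contains the monotone support.

Each history in $S_{k-2}$ has exactly one continuation with an even number of zeros: append $1$ if it is free, and $0$ otherwise. Thus $S_{k-1}$ has exactly $n_{k-2}$ free histories, a count that also holds for $k=1$. The recursion in part (a) holds with equality. ∎

### A.5 Prerequisite supports (Theorem 3.2)

*Part (a).* The monotone support is tree-structured. Conversely, let $S$ be tree-structured, and suppose $S_{k-1}$ is monotone, as $S_0$ is. Then $S_{k-1}$ is totally ordered, and its free histories form a nonempty upper set. If this set contained anything besides $1\cdots1$, it would also contain the neighbor of $1\cdots1$, contrary to Lemma A.2. Hence $S_k$ is monotone. The claim follows by induction and Theorem 2.1.

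*Part (b).* Let $\omega_k(g)=1$ exactly when $g$ lies coordinatewise at or above some free history of $S_{k-1}$. By the prerequisite property, $\omega$ vanishes at forced histories, so it is a type. Each $\omega_k$ is nondecreasing, and induction on (1) gives

$$H_k(\Pi;r)\le H_k(\tilde\Pi;\omega)\qquad\text{whenever }r\le\omega\text{ and }\Pi\subseteq\tilde\Pi.\tag{6}$$

Resetting the potential mediators to zero at infeasible histories preserves Assumptions 1–4 and the observed data. It therefore preserves every identified quantity, and we may restrict attention to models with $R\le\omega$.

Suppose $\mathbb E[Y_\Pi]$ is identified, and let $b=H_K(\Pi;\omega)$. Define a history $N=N(b;r)$ by

$$N_0=b_0,\qquad N_k=b_k\,r_k(N_{<k}).$$

This history sets treatment to $b_0$, blocks the mediators with $b_k=0$, and leaves the others at their natural values. I claim that $H_K(\Pi;r)=N(b;r)$ for every type $r\le\omega$.

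Call $\Lambda\subseteq\mathcal P_k$ *pinned* if $H_k(\Lambda;r)=(b_0,\dots,b_k)$ for every type $r$ that agrees with $\omega$ at all the entries $(j,b_{<j})$. By Lemma A.1, $b\in S$ and $\Pi$ is pinned. I show by induction on $k$ that a pinned set satisfies $H_k(\Lambda;r)=(N_0,\dots,N_k)$ for all $r\le\omega$.

This is immediate for $k=0$. For $k\ge1$, the set $\Lambda'$ is pinned, which settles the first $k$ coordinates. For the last coordinate there are two cases.

- If $b_k=0$, it is zero by (6).
- If $b_k=1$, then $\Lambda''$ is pinned as well. Otherwise some type agreeing with $\omega$ along $b$ would give $H_{k-1}(\Lambda'')=g\ne b_{<k}$. Setting its entry $(k,g)$ to zero would make the last coordinate of $H_k(\Lambda)$ zero, although $\Lambda$ is pinned. By induction, the last coordinate is therefore $r_k(N_{<k})=N_k$.

This proves the claim, so an identified mean $\mathbb E[Y_\Pi]$ depends on $\Pi$ only through $b$.

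By Lemma A.1, $\mathbb E[Y_{\Pi_0}]$ is identified, and hence so is each $\mathbb E[Y_{\Pi_j}]$. By (6), the vectors $H_K(\Pi_j;\omega)\in\{0,1\}^{K+1}$ are nondecreasing in $j$, so they change at most $K+1$ times. At every other step the contrast is identically zero. ∎
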